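# The Complexity of the Competitive Spectrum Market with Power Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xie, Armbruster, and Ye [1] showed that a competitive equilibrium (CE) of the spectrum market solves a linear complementarity problem (LCP), and that tâtonnement finds it when noise is equal across users and cross-talk is weak and low-rank. They proposed adding an explicit limit on each user's transmission power. We determine the complexity of the resulting model. Computing an approximate CE to inverse-polynomial accuracy is PPAD-complete even with equal noise and no cross-talk. In that case all users have the same Shannon utility and differ only in a budget and a power limit. Computing an exact CE is FIXP-complete even with equal noise and arbitrarily weak, rank-one (nonreciprocal) cross-talk, and some such markets have no CE expressible by radicals.**

***Index Terms*—Dynamic spectrum management (DSM), competitive equilibrium, power limits, PPAD, FIXP**

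## I. Introduction

In dynamic spectrum management (DSM), users divide their transmission power among shared channels. Two decentralized models have a linear structure. In the water-filling game [2], each user has a power limit and there are no prices. Its Nash equilibria solve an LCP in the powers [3]. In the competitive market [4], each user has a budget and no power limit, and prices enforce a spectral mask. Its equilibria solve an LCP in the users' expenditures [1]. With equal noise and weak interference, this LCP is solvable in polynomial time and the CE is unique. With low-rank cross-talk in addition, the market satisfies weak gross substitutability (WGS), the classical condition for convergence of tâtonnement [1].

A real transmitter has a power limit whatever its budget, and [1] closes by proposing to include such limits. Related work changes the problem. In [5] the budgets are unknowns, tuned to meet power demands. In [6] there are power limits and prices, but payments are subtracted from the rates and there are no budgets.

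A budget combined with a quantity constraint also appears in the Hylland–Zeckhauser market [7]. Its equilibria can be irrational [8] and are PPAD-hard to approximate [9], [10]. Extra linear constraints can also destroy uniqueness in Fisher markets [11]. PPAD-hardness is known for piecewise-linear utilities [12] and for social influence [13], and FIXP-hardness for Leontief exchange markets [14]. These reductions encode a circuit by giving different agents different preferences, which is impossible with equal noise and no cross-talk. Identical preferences can generate arbitrary excess demand [15], but the preferences there are constructed for the purpose. Ours are fixed by Shannon's formula.

We prove two main results about the market with power limits. First, exact equilibria are FIXP-complete under all three conditions of the convergence theorem of [1]. Second, approximate equilibria are PPAD-complete with equal noise and no cross-talk. Such a market is described by two numbers per user and two per channel. We know of no earlier PPAD-hardness result for a market whose buyers share one additively separable utility.

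Section II states the model. Sections III and IV treat exact and approximate equilibria. Section V gives an example and Section VI concludes. The longer proofs are in the appendix.

Vectors and matrices are bold. We write $(x)^+=\max\{x,0\}$, and $\Pi$ denotes coordinatewise projection onto $[0,1]$. The classes PPAD and FIXP are as in [16]. They capture approximate and exact Brouwer fixed points, respectively.

## II. Problem Formulation

There are $n$ users and $m$ channels. User $i$ has a budget $w_i>0$ and a power limit $P_i>0$. Channel $j$ has a mask $c_j>0$ and a price $p_j\ge0$. The noise levels are $\sigma_{ij}>0$ and the cross-talk coefficients are $a_{ik}^j\ge0$. The matrix $\boldsymbol A_j$ has off-diagonal entries $a^j_{ik}$ and a unit diagonal. All data are rational. Given the prices and the other users' powers, user $i$ solves

$$
\max_{\boldsymbol x_i\ge0}\ \sum_j\log\Big(1+\frac{x_{ij}}{\sigma_{ij}+I_{ij}}\Big)\quad\text{s.t.}\quad \boldsymbol p^\top\boldsymbol x_i\le w_i,\quad \boldsymbol 1^\top\boldsymbol x_i\le P_i, \tag{1}
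$$

where $I_{ij}=\sum_{k\ne i}a^j_{ik}x_{kj}$. The solution is unique and is characterized by

$$
x_{ij}=\Big(\frac1{\lambda_ip_j+\mu_i}-\sigma_{ij}-I_{ij}\Big)^+ . \tag{2}
$$

Here $\lambda_i,\mu_i\ge0$ are complementary to the two constraints, and $\lambda_ip_j+\mu_i>0$ for all $j$. We call $1/(\lambda_ip_j+\mu_i)$ the user's *level* on channel $j$.

A CE consists of prices and powers such that every user solves (1) and $\sum_ix_{ij}\le c_j$, with equality if $p_j>0$. Unsold capacity at price zero must be allowed, since the limits may add up to less than the masks.

Without cross-talk, the solutions of (1) depend only on $\boldsymbol p$. We then call $\boldsymbol p$ an *$\epsilon$-CE* if these solutions satisfy $\sum_ix_{ij}\le(1+\epsilon)c_j$ for all $j$, and $\sum_ix_{ij}\ge(1-\epsilon)c_j$ whenever $p_j>0$.

## III. CE as an Algebraic Fixed Point

*Theorem 1:* A CE always exists, and computing one is in FIXP. Without cross-talk, computing an $\epsilon$-CE for a given rational $\epsilon>0$ is in PPAD.

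The first bound is tight under the hypotheses of [1, Theorem 4].

*Theorem 2:* Fix a rational $\rho\in(0,1)$. Consider markets with power limits that satisfy

1) weak interference: every off-diagonal row sum and column sum of every $\boldsymbol A_j$ is at most $\rho$;
2) low rank: $\boldsymbol A_j=\boldsymbol I+\boldsymbol a_j\boldsymbol b_j^\top$ with $\boldsymbol a_j,\boldsymbol b_j\ge0$; and
3) equal noise: $\sigma_{ij}=1$ for all $i,j$.

Given a polynomial map $\Psi:\mathbb R^d\to\mathbb R^d$ of fixed degree with rational coefficients, one can construct such a market in polynomial time so that, at every CE, fixed rational multiples of $d$ designated powers solve $\boldsymbol z=\Pi(\Psi(\boldsymbol z))$. Computing a CE of these markets is FIXP-complete.

In the construction, each user has only one constraint that can bind. Some users behave as in the LCP of [3] and the others as in the LCP of [1]. Mixing the two kinds is enough to compute products. In particular, the rationality theorem of [1] fails.

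*Corollary 3:* Some market satisfying 1)–3) has no CE whose powers are all expressible by radicals over $\mathbb Q$.

*Proof:* Take $\Psi(z)=(z^5+2)/4$, which maps $[0,1]$ into itself. A fixed point is a root of $z^5-4z+2$. This polynomial is irreducible by Eisenstein's criterion and has exactly three real roots, so its Galois group is $S_5$. ∎

## IV. Equal Noise Without Cross-Talk

Now let $\boldsymbol A_j=\boldsymbol I$ and $\sigma_{ij}=\sigma_j$. Every user has the utility $\sum_j\log(1+x_{ij}/\sigma_j)$. Without power limits this is the simplest case of [1].

*Theorem 4:* For markets with power limits, equal noise, and no cross-talk, computing a $(1/m)$-CE is PPAD-complete.

*Corollary 5:* Unless PPAD is solvable in polynomial time, no algorithm finds an $\epsilon$-CE of every such market in time polynomial in the input size and $1/\epsilon$. This includes any price-adjustment process with polynomially many rounds, each computable in polynomial time.

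The reduction contains many quiet channels whose masks never bind. They turn a user's power limit into a nearly fixed maximum level $L$. Filling all channels to that level costs $\sum_jp_j(L-\sigma_j)^+$. This is a piecewise-linear function of $L$ whose changes of slope are the prices. A large group of users who can barely afford level $L$ pins the function at $L$. A pin placed between two noise levels acts as the fulcrum of a lever, and a short chain of levers is a saturating amplifier. Other users, who buy an interval of channels, connect the amplifiers at the two ends of the interval and are insensitive to those in between. The main step, Lemma 8, shows that the levers are engaged at *every* approximate equilibrium.

## V. Example

Uniqueness and WGS already fail with two users, two channels, equal noise, and no cross-talk. Let $(\sigma_1,\sigma_2)=(1,7)$, $(c_1,c_2)=(4,1)$, $(w_1,P_1)=(70,85/21)$, and $(w_2,P_2)=(20,2)$. By (2), both rows below are equilibria.

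| $\boldsymbol p$ | $\boldsymbol x_1$ | $\boldsymbol x_2$ | $(\lambda_1,\mu_1)$ | $(\lambda_2,\mu_2)$ |
|---|---|---|---|---|
| $(20,10)$ | $(3,1)$ | $(1,0)$ | $(1/80,0)$ | $(1/40,0)$ |
| $(21,6)$ | $(64/21,1)$ | $(20/21,0)$ | $(83,777)/10200$ | $(1/41,0)$ |

Near the second one, $x_{11}=(70-P_1p_2)/(p_1-p_2)$ and $x_{21}=20/p_1$. The total demand for channel 1 therefore has derivative $-1/15$ with respect to $p_2$.

## VI. Conclusions

With explicit power limits, the conditions of [1] no longer give rationality, uniqueness, or gross substitutability. They do not give efficient computation either, unless PPAD is solvable in polynomial time. Theorem 2 uses nonreciprocal cross-talk, and Theorem 4 uses some channels that are not sold out. We leave open whether these features can be removed, and whether exact equilibria are FIXP-hard with no cross-talk.

## Appendix

### Proof of Theorem 1

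Choose $\Lambda$ larger than all of $2m/w_i$, $2m/P_i$, and $2\sum_kw_k/c_j$. Let $x_{ij}$ range over $[0,P_i+1]$, and $\lambda_i,\mu_i,p_j$ over $[0,\Lambda]$. Give these four kinds of variables the respective residuals

$$
\frac1{\sigma_{ij}+I_{ij}+x_{ij}}-\lambda_ip_j-\mu_i,\quad \boldsymbol p^\top\boldsymbol x_i-w_i,\quad \boldsymbol 1^\top\boldsymbol x_i-P_i,\quad \sum_ix_{ij}-c_j .
$$

Let $F$ add to each variable its residual and project the result onto the variable's range. This is a continuous map of a box into itself, given by a small algebraic circuit.

At a fixed point, every positive variable has a nonnegative residual. Multiplying the first residual by $x_{ij}$ and summing gives $\lambda_i\boldsymbol p^\top\boldsymbol x_i+\mu_i\boldsymbol 1^\top\boldsymbol x_i\le m$. So $\lambda_i=\Lambda$ would imply $\Lambda w_i\le m$, which is false, and likewise $\mu_i<\Lambda$. Hence both constraints of (1) hold and $x_{ij}<P_i+1$. Also $p_j=\Lambda$ would imply $\Lambda c_j\le\sum_iw_i$. Thus no variable is at its upper bound, and the fixed-point conditions are exactly those of a CE. This proves existence and membership in FIXP.

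For the last claim, let $O(\cdot)$ hide factors of polynomial bit length in the market data. The map $F$ has Lipschitz constant $O(1)$, so finding a point that it moves by at most $\delta$ is in PPAD [16]. Round coordinates that are at most $\delta$ to zero. For small $\delta$, the preceding argument shows that all residuals are at most $O(\delta)$, and those of positive variables are at least $-O(\delta)$. After scaling by $1-O(\delta)$, each $\boldsymbol x_i$ is feasible for (1), and by concavity it is $O(\delta)$-optimal. Strong concavity puts it within $O(\sqrt\delta)$ of the optimum. A $\delta$ of polynomial bit length therefore yields an $\epsilon$-CE. ∎

### Proof of Theorem 2

A *network* is a directed graph without loops, with an unknown $z_v\ge0$ and one equation at each node. A node is a *ramp* or a *reciprocal*, with the respective equations

$$
z_v=\Big(\theta_v+\sum_{u\to v}\theta_{vu}z_u\Big)^+,\qquad z_v=\frac1{5+3z_u}. \tag{3}
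$$

The coefficients are rational. In the second case, $u$ is a ramp whose only successor is $v$. We require that every node have a successor and that every directed cycle contain a reciprocal. Lemma 6 turns a network into a market, so we only need a network for $\Psi$.

Let $y$ be an affine function of the unknowns that is known to be at least $y_0>0$. The ramp $z_u=(5(y/y_0-1)/3)^+$ followed by a reciprocal gives $y_0/(5y)$. For bounded $y\ge1$, the identity

$$y^2=\big(1/y-1/(y+1)\big)^{-1}-y,$$

a case of Hua's identity, then gives squares. Shifting and polarization give products of bounded quantities. So an acyclic system of polynomial size evaluates $\Psi$ on $[0,1]^d$.

Shift each output to be at least 1, invert it twice, and shift it back. Close the cycles with $z_i=(1-(1-\Psi_i)^+)^+$, and delete unused nodes. In any solution the inputs $z_i$ lie in $[0,1]$. Hence $\Psi$ is evaluated correctly and $\boldsymbol z=\Pi(\Psi(\boldsymbol z))$.

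Computing an exact Nash equilibrium of a three-player game is FIXP-complete [16]. Assume that payoffs lie in $[0,1]$ and that each player has between 2 and $k$ strategies. Let $U_{il}(\boldsymbol y)$ be the bilinear payoff of strategy $l$ of player $i$. Define $\Psi$ by

$$
y_{il}\mapsto y_{il}+\tfrac13+\tfrac1{3k^2}U_{il}(\boldsymbol y)-v_i,\qquad v_i\mapsto v_i+\textstyle\sum_ly_{il}-1 .
$$

At a fixed point of $\Pi\circ\Psi$, $v_i=0$ would force all $y_{il}=1$, and $v_i=1$ would force all $y_{il}=0$. Both contradict the equation for $v_i$. So $\sum_ly_{il}=1$, and the first equation shows that only best responses are played. Together with Theorem 1, this proves FIXP-completeness. ∎

### Proof of Theorem 4

Membership follows from Theorem 1. We reduce from Pure-Circuit, which is PPAD-complete [17]. An instance has nodes $1,\dots,N$, each the output of exactly one gate. Each gate involves three distinct nodes. One must find $\boldsymbol z\in[0,1]^N$ satisfying all gates.

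- NOR has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

We use $\eta=N^{-k_0}$ and $R=N^{k_1}$, where $k_0$ and then $k_1$ are sufficiently large absolute integer constants. Here and in Lemmas 7–9, $O(\cdot)$ hides a factor polynomial in $N$ and $1/\eta$ that does not depend on $R$.

*Channels.* There are $K=R^{15}$ *free* channels with noise 1. Each has a mask equal to three times the sum of all power limits.

There are also $M=6N$ *main* channels, numbered $1,\dots,M$ by increasing noise. Node $a$ has a block of six, with noise levels $s_a,s_a+\eta,\dots,s_a+5\eta$, where $s_a=a+1$. Each channel $j$ of this block has the nominal price $\pi_j=s_a^{-2}$. Put $\sigma_{M+1}=N+2$ and call $(\sigma_j,\sigma_{j+1}]$ *gap* $j$. When one block is under discussion, we number its channels and gaps $1,\dots,6$. The indices 0 and 7 then denote their neighbors.

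*Users.* A user with parameters $(L,t_0)$ has power limit $K(L-1)$. Her nominal demand on main channel $j$ is

$$x_j^0=\big(L/(1+t_0\pi_j)-\sigma_j\big)^+ .$$

A *guard* of type $(\tau,h)$ in gap $j$ has $t_0=0$, $L=(1-\tau)\sigma_j+\tau\sigma_{j+1}$, and budget $\boldsymbol\pi^\top\boldsymbol x^0+\eta h$. Every block receives $R^9$ guards of each type below.

| gap | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| types | none | $(\frac12,0)$, $(1,R^{-4})$ | $(\frac12,0)$, $(1,0)$ | $(\frac1{1+R^3},0)$ | $(1,0)$ | $(1,0)$ |

For each input $a$ and output $b$ of a common gate there is one *wire*, a user with budget $\boldsymbol\pi^\top\boldsymbol x^0$. Let $\sigma'$ be the midpoint of gap 4 of block $a$ for NOR, and of gap 5 for PURIFY. Let $\sigma''$ be the midpoint of gap 1 of block $b$. The wire's parameters solve

$$
L=\sigma'(1+t_0s_a^{-2})=\sigma''(1+t_0s_b^{-2}).
$$

At $\eta=0$ this gives $L=s_a+s_b$ and $t_0=s_as_b$. Then $\sigma'-\sigma'^2/L\ge6/5$, and for every block $e$,

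$$L-s_e(1+t_0s_e^{-2})=(s_e-s_a)(s_b-s_e)/s_e .$$

We can therefore fix $k_0$ so that $\eta\le1/10$, $L\ge2$, $t_0\ge1$, $\sigma'-\sigma'^2/L\ge1$, and

$$
|L/(1+t_0\pi_j)-\sigma_j|\ge\eta/2\quad\text{for all } j\le M. \tag{4}
$$

The support $J$ of $\boldsymbol x^0$ then consists of the blocks strictly between $a$ and $b$, the channels of block $a$ with noise below $\sigma'$, and the first channel of block $b$. Define

$$
B=\sum_{j\in J}\frac{L\pi_j^2}{(1+t_0\pi_j)^2},\qquad \gamma=\frac{\sigma''^2}{s_b^2LB}\Big(\sigma'-\frac{\sigma'^2}L\mp\frac\eta2\Big).
$$

Upper signs always refer to NOR and lower signs to PURIFY. Both $\gamma$ and $1/\gamma$ are positive and $O(1)$.

*Masks.* For the output $b$ of a NOR gate, let $\theta_b$ be $-1/2$ times the smaller $\gamma$ of its two wires. For the two outputs of a PURIFY gate, let $\theta_b$ be $\gamma/3$ and $2\gamma/3$ respectively, each with the $\gamma$ of its own wire. Let $r_j$ be the number of guarded gaps among $j,\dots,M$. Put $C_j=R^2\pi_jr_j$, and add $\theta_b/R$ if $j$ is the first channel of block $b$.

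The mask $c_j$ is the total nominal demand on $j$ minus $C_j$. It is $O(R^9)$, and it is positive because the guards in gap $M$ contribute at least $R^9/2$. The market has polynomial size.

*Decoding.* Fix a $(1/m)$-CE. Define

$$
\delta_j=p_j-\pi_j,\qquad S_j=\sum_{i\le j}\delta_i,\qquad f(y)=\frac1\eta\sum_{j\le M}\delta_j(y-\sigma_j)^+,\qquad f_j=f(\sigma_j).
$$

The function $f$ has slope $S_j/\eta$ on gap $j$. In block $b$, set $z_b=\Pi(-R^4f_2)$.

Gap 1 has no guards, so the numbers in Lemma 7 satisfy $G_1=G_2$. By Lemma 8 and (6), $0<G_1=O(R^2)$. Subtract the equations (6) for the first two channels of block $b$. By Lemma 9, a wire into $b$ contributes $\pm\gamma z_a/R+O(R^{-2})$ to $T_1-T_2$. Any other wire uses both channels or neither, and so contributes $O(|p_1-p_2|)=O(R^{-2})$. Using (8) and (9) from the proof of Lemma 8, we obtain

$$
G_1\big(3f_2-\min\{-f_2,R^{-4}\}\big)=\frac{E_b}R+O(R^{-2}),\qquad E_b:=\theta_b\pm\sum_{a\to b}\gamma z_a .
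$$

If $z_b>0$, then $f_2<0$ and the left side is negative. If $z_b<1$, then $f_2>-R^{-4}$ and the left side is at least $-O(R^{-2})$. Let $\gamma_*$ be the smallest $\gamma$. For large $R$ it follows that

$$
E_b\ge\gamma_*/6\ \Rightarrow\ z_b=0,\qquad E_b\le-\gamma_*/6\ \Rightarrow\ z_b=1 .
$$

The NOR conditions follow from the choice of $\theta_b$. For PURIFY, the two values of $E_b/\gamma$ are $1/3-z_a$ and $2/3-z_a$. The first output is 1 if $z_a\ge1/2$, and the second is 0 if $z_a\le1/2$. Both equal $z_a$ if $z_a\in\{0,1\}$. Hence $\boldsymbol z$ solves the instance. ∎

### Lemmas

It remains to prove the four lemmas used above.

*Lemma 6:* From a network one can construct in polynomial time a market satisfying 1)–3) of Theorem 2 so that, at every CE, fixed rational multiples of designated powers solve (3).

*Proof:* *Construction.* User 0 is the *beacon*. Each node has two users, an *owner* and a *filler*, and a channel, its *inbox*. Each reciprocal also has a user called its *trader* and an *entry* channel. We declare which users are *admitted* to each channel.

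- The beacon is admitted everywhere.
- An inbox admits its owner and filler. It also admits the owners of the predecessors in the case of a ramp, and the trader in the case of a reciprocal.
- An entry channel admits the trader and the owner of the predecessor.

Besides her inbox, the owner of $v$ is admitted to $k_v\ge1$ channels, her *outboxes*. Put

$$Q=8mn^2,\qquad \beta=\frac\rho{2nQ},\qquad \kappa_v=k_v+1-\beta k_v,\qquad \kappa_v'=\frac{\kappa_v}{k_v+1}.$$

Choose scales $g_v\ge1$ so that $g_u=1$ whenever $u$ precedes a reciprocal, and so that $h_{vu}:=\kappa_vg_v\theta_{vu}/g_u$ satisfies $|h_{vu}|\le\beta$ on every arc into a ramp. These arcs form an acyclic graph, so the scales can be chosen in reverse topological order with polynomial bit length.

Let $Z\ge1$ be large and $H=Z/\beta$. Set $[\boldsymbol a_j]_i=Q$ if $i$ is not admitted to $j$. Set it to 1 if $j$ is an inbox with owner $i$, and to 0 otherwise. Let $c_j=H+\bar c_j$ and $[\boldsymbol b_j]_0=\zeta_j/H$. The remaining data are as follows, and unlisted entries of $\boldsymbol b_j$ are zero.

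- *Inbox of a ramp $v$ with $D$ predecessors.* The entry of $\boldsymbol b_j$ is $\beta$ for the filler and $\beta+h_{vu}$ for the owner of predecessor $u$. Let $\bar c_j=(D+2)Z$ and $\zeta_j=Z-\kappa_vg_v\theta_v-2\beta Z-Z\sum_u(\beta+h_{vu})$.
- *Entry channel.* Let $\bar c_j=Z+1$ and $\zeta_j=Z$.
- *Inbox of a reciprocal $v$.* The entry of $\boldsymbol b_j$ is $\beta$ for the filler. With $Y=\kappa_vg_v/\beta\ge2$ and $E=\beta(2Y-1)/\kappa'_v$, let $\bar c_j=3Y-2+k_vE/(k_v+1)$ and $\zeta_j=Z-E$.

Take $Z$ large enough that $Z/2\le\zeta_j\le2Z$ and $1+\bar c_j\le nZ$. The vectors $\boldsymbol a_j$ and $\boldsymbol b_j$ have disjoint supports and entries at most $Q$ and $2\beta$, respectively. With unit noise, conditions 1)–3) hold.

The beacon has limit $mH$ and the owner of $v$ has limit $k_vZ$. These users are *rich*, with budgets $(n+1)P_i$. Fillers have budget 1 and traders have budget $\kappa_v'\in[1/2,1]$. These users are *poor*, with limit $1+\sum_jc_j$.

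*Binding constraints.* Fix a CE. A poor user's limit is slack, so she has $\mu_i=0$. By (2), all prices are positive, so all channels are sold out.

Let $j$ be a most expensive channel. Every user's level is lowest there. An owner hears no interference in her outboxes, so her level on $j$ is at most $1+Z$. Likewise the beacon sends $H-\Delta$ on $j$ for some $\Delta\ge0$. Owner $i$ therefore sends at most $(Z-[\boldsymbol a_j]_i\zeta_j)^++a^j_{i0}\Delta$. Since $\sum_ia^j_{i0}<1$, the rich users together send at most

$$H+\sum_{\text{owners }i}(Z-[\boldsymbol a_j]_i\zeta_j)^+\le c_j-1 .$$

The inequality holds because the sum is at most $(D+1)Z$, $Z$, and $E$ for the three kinds of channel. The poor users thus buy at least one unit, so $p_j\le n$. Hence no rich budget binds. Each rich user has the same level on all channels, and the beacon sends $H$ everywhere.

*Only admitted users transmit.* For a poor user let $\nu_i=1/\lambda_i$. Since $p_jx_{ij}\le\nu_i$ for all $j$, we have $\nu_i\ge1/(2m)$. On a channel that admits her, $\nu_i\le p_j(1+x_{ij})$. This gives $\nu_i\le2n$ and $p_j\ge1/(2mnZ)$. Every channel admits a poor user, so the levels of poor users are all at most $4mn^2Z=QZ/2$. The same bound holds for owners. A user who is not admitted to a channel hears at least $QZ/2$ there from the beacon, so she sends nothing.

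*The equations.* Let $I_v$ be the interference that the owner of $v$ hears in her inbox. By water-filling, she sends $Z-d_v$ in each outbox and $k_vd_v$ in her inbox, where

$$(k_v+1)d_v=(Z-I_v)^+ .$$

Set $z_v=d_v/g_v$.

At a ramp, the filler sends $2Z+\sum_ud_u-k_vd_v$. Hence

$$Z-I_v=\kappa_vg_v\Big(\theta_v+\sum_u\theta_{vu}z_u\Big)+\beta k_vd_v .$$

Considering $d_v>0$ and $d_v=0$ separately gives the ramp equation.

At a reciprocal, the trader sends $e=1+z_u$ on the entry channel. In the inbox, write $y-1$ for the trader's power and $\phi/\kappa_v'$ for the filler's. The inbox price is then $p=\kappa'_v/\phi$, and $z_v=(2Y-1-\phi)^+/Y$. The mask equation gives

$$
y+\phi+1\le3Y,\quad\text{with equality if }\phi\le2Y-1. \tag{5}
$$

If $y=1$, the trader's budget satisfies $\kappa_v'<\nu_i\le p$. Then $\phi<1$, contradicting (5). So she uses both channels, the entry price is $py/(1+e)$, and her budget equation reads $\phi+1=y(1+2e)/(1+e)$. With (5) this gives

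$$\phi+1\le2Y-Y/(2+3e).$$

Thus $\phi<2Y-1$, so equality holds in (5) and in the last display. Therefore $z_v=1/(2+3e)=1/(5+3z_u)$. ∎

The next three lemmas concern the market and the $(1/m)$-CE in the proof of Theorem 4. The free channels are undersold, so their price is zero. By (2), every user has $\mu>0$ and exhausts her power. With $\ell=1/\mu$ and $t=\lambda/\mu$, her demand on main channel $j$ is

$$x_j=\big(\ell/(1+tp_j)-\sigma_j\big)^+ .$$

Her power equation is $K(\ell-1)+\sum_{j\le M}x_j=K(L-1)$, so $0\le L-\ell=O(R^{-15})$.

Let $T_j=O(1)$ be the wires' total demand on $j$ minus their nominal demand. Let $G_j$ be the sum of $\ell t$ over all guards in gaps $j,\dots,M$. Call a gap *tight* if one of its guards has $t>0$.

*Lemma 7:* For every main channel, $0<p_j=O(1)$ and

$$
p_jG_j=C_j+T_j+O(R^{-5}). \tag{6}
$$

Every guard of type $(\tau,h)$ satisfies

$$
f(L)\le h+O(R^{-7}),\qquad\text{and}\qquad f(L)\ge h\ \text{ if }t>0. \tag{7}
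$$

*Proof:* A guard's shortfall $x_j^0-x_j$ is nonnegative. Let $D_j$ be the total shortfall of the guards on $j$. The excess demand on $j$ is $C_j+T_j-D_j$, and the permitted error is $c_j/m=O(R^{-6})$. If $p_j=0$, then $D_j=O(R^{-6})$ and the channel is oversold by more than this error. So $p_j>0$ and $D_j=C_j+T_j+O(R^{-6})=O(R^2)$.

Identical guards have identical demands, so each shortfall is $O(R^{-7})$. A positive nominal demand of a guard is at least $\eta/(1+R^3)$. She therefore uses exactly the channels with $\sigma_j<L$. On these, her shortfall is $L-\ell+\ell tp_j/(1+tp_j)$. It follows that $tp_j=O(R^{-7})$ and that the shortfall is $\ell tp_j+O(R^{-14})$. Summing over the guards gives (6).

A guard in gap $M$ buys at least $1/4$ of a unit on every main channel, so $p_j=O(1)$. Each guard's spending therefore lies between $\boldsymbol p^\top\boldsymbol x^0-O(R^{-7})$ and $\boldsymbol p^\top\boldsymbol x^0$, where $\boldsymbol p^\top\boldsymbol x^0=\boldsymbol\pi^\top\boldsymbol x^0+\eta f(L)$. Her spending is at most her budget, with equality if $t>0$. This gives (7). ∎

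*Lemma 8:* Every guarded gap is tight. In each block $a$,

- $f_1,f_6,f_7,S_0,S_6$ are $O(R^{-7})$;
- $f_2,f_3,f_4,\delta_1,\delta_2$ are $O(R^{-2})$; and
- $f_5$, $S_4$, and $-S_5$ equal $z_a/R+O(R^{-4})$.

In particular, $\delta_j=O(1/R)$ for all $j$.

*Proof:* In each block, (7) gives

$$
\begin{aligned}
f_3&\le\min\{-f_2,R^{-4}\}+O(R^{-7}),& f_4&\le\min\{-f_3,0\}+O(R^{-7}),\\
f_5&\le-R^3f_4+O(R^{-4}),& f_6,f_7&\le O(R^{-7}).
\end{aligned} \tag{8}
$$

If gap $j$ is tight, the bound on $f_{j+1}$ is an equality up to its error term.

Consider a block such that all guarded gaps in earlier blocks are tight. Then $f_1$ and $S_0$ are $O(R^{-7})$, and they are zero in the first block. Lemma 7 gives $1/G_j=O(R^{-2})$. Since $G_1=G_2$ and $r_1=r_2$, it also gives $p_1-p_2=O(R^{-2})$. Moreover,

$$
p_1-p_2=2S_1-S_0-S_2=3f_2-f_3+O(R^{-7}). \tag{9}
$$

So $f_3=3f_2+O(R^{-2})$, and (8) implies $f_2\le O(R^{-2})$. If gap 2 is tight, the two expressions for $f_3$ force $|f_2|=O(R^{-2})$. As long as the following gaps are tight, (8) gives in turn

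$$f_4=-R^{-4}z_a+O(R^{-7}),\qquad f_5=z_a/R+O(R^{-4}),\qquad f_6,f_7=O(R^{-7}).$$

All the estimates thus follow once tightness is proved.

Suppose that $k$ is the first guarded gap that is not tight, in the global numbering. Since $G_M>0$, gap $M$ is tight, so $k<M$. We claim the one-sided bounds

$$
f_{k+1},\ S_k,\ \delta_k\ \le\ O(1/R). \tag{10}
$$

If $k$ is gap 2 of its block, these quantities equal $3f_2$, $2f_2$, and $f_2$ up to $O(R^{-2})$, and we bounded $f_2$ from above. Otherwise, the tight gaps before $k$ give $|f_{k-1}|,|f_k|=O(1/R)$, and (8) bounds $f_{k+1}$ from above by $O(1/R)$. This proves (10).

Put $q_j=p_j/\pi_j$. If a gap $j<M$ is not tight, then $G_j=G_{j+1}$, so (6) gives

$$
q_{j+1}=q_j\,r_{j+1}/r_j+O(R^{-2}). \tag{11}
$$

Gap $k$ is guarded, so $r_{k+1}/r_k\le1-1/M$. By (10), $q_{k+1}\le1-1/(2M)$.

We now show by induction that no gap $j>k$ is tight. Suppose that none of the gaps $k,\dots,j-1$ is. By (11), $q_i\le1-1/(3M)$ for $k<i\le j$. With $\omega=\pi_M/(6M)$, this gives $\delta_i\le-2\omega$, and then $S_i\le-\omega$ by (10). Hence $f_j\le f_{k+1}\le O(1/R)$, and a guard in gap $j$ has

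$$f(L)\le f_j-\tau\omega .$$

If $\tau\ge1/2$, this is negative. Otherwise $j$ is gap 4 of its block and $\tau\ge R^{-3}/2$. In that case (8) gives $f_j\le O(R^{-7})$, so the bound is again negative. Since $h\ge0$, (7) forces $t=0$. Thus gap $j$ is not tight. At $j=M$ this is a contradiction. ∎

*Lemma 9:* A wire from $a$ to $b$ uses exactly the main channels in $J$. Her demand on the first channel of block $b$ exceeds its nominal value by $\pm\gamma z_a/R+O(R^{-2})$.

*Proof:* Her spending $\sum_jp_j(\ell/(1+tp_j)-\sigma_j)^+$ is nonincreasing in $t$. By (4), the support is $J$ throughout a neighborhood of $(\boldsymbol\pi,L,t_0)$ whose radius is inverse polynomial in $N$ and independent of $R$. In that neighborhood the spending has first and second derivatives $O(1)$. At the center it equals her budget and has $t$-derivative $-B$, where $1/B=O(1)$.

By Lemma 8, the budget equation therefore has a unique solution $t=t_0+O(1/R)$, and $t=0$ is unaffordable. So this solution is her value of $t$, and her support is $J$. Taylor's formula gives

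$$
B(t-t_0)=\sum_{j\in J}\Big(\frac L{(1+t_0\pi_j)^2}-\sigma_j\Big)\delta_j+O(R^{-2}).
$$

Within a block, the coefficient of $\delta_j$ has the form $y-\sigma_j$ with $y$ constant. For any point $\sigma$ in gap $i$ of the block, the definition of $f$ and the bounds on $f_1$ and $S_0$ give

$$
\sum_{j=1}^i(y-\sigma_j)\delta_j=(y-\sigma)S_i+\eta f(\sigma)+O(R^{-7}).
$$

A whole block thus contributes $O(R^{-7})$. Block $b$ contributes $O(|\delta_1|)=O(R^{-2})$. In block $a$ we take $\sigma=\sigma'$ and have $y=\sigma'^2/L$. There $S_i=\pm z_a/R$ and $f(\sigma')=z_a/(2R)$, both up to $O(R^{-2})$. Hence

$$
B(t-t_0)=\mp\Big(\sigma'-\frac{\sigma'^2}L\mp\frac\eta2\Big)\frac{z_a}R+O(R^{-2}).
$$

Her demand on the first channel of block $b$ changes by $-\sigma''^2(t-t_0)/(s_b^2L)+O(R^{-2})$. The definition of $\gamma$ completes the proof. ∎
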